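# Additions versus growth factor for 2×2 matrix multiplication with seven products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the growth factor of a real bilinear algorithm for 2×2 matrix multiplication with 7 products can be if its three linear maps may use at most $N$ additions in total. Multiplications by constants are not counted. For the Frobenius growth factor we answer for every $N$: the minimum takes five values, first reached at $N=15,16,18,21,24$. In particular, the 24 additions of the accurate algorithm of Dumas, Pernet and Sedoglavic are necessary. For the max-norm growth factor we answer for $N\le20$. With Strassen's 18 additions the minimum is $6+4\sqrt2\approx11.657$, below the value 12 that Bini and Lotti proved minimal for power-of-two coefficients. Finally, we bound the first-order error of an algorithm with square changes of basis through the maximum of its growth factor and a conditioning term. Our 18-addition algorithm therefore keeps the exponent of its error bound when run with leading constant 5.

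## 1 Introduction

A recursive matrix multiplication algorithm inherits three quantities from its base formula. The number of products fixes the exponent of the cost. The number of additions enters the leading constant. A *growth factor* fixes the exponent of the rounding error bound.

In this paper we study how the last two constrain each other for 2×2 formulas with seven products.

They have mostly been optimized one at a time. Probert [15] and Bshouty [4] showed that the 15 additions of Winograd's variant are optimal. Brent's analysis [3] gives Strassen's 18-addition formula the max-norm growth factor $\gamma_\infty=12$, against 18 for Winograd's. Bini and Lotti [2] proved that 12 is minimal when the nonzero coefficients are signed powers of two, and the recent comparisons [8, 9] report no smaller value for a fast formula. Dai and Lim [6] studied the Frobenius growth factor $\gamma_2$, which is $17.853$ for Winograd's formula and $14.828$ for Strassen's. Dumas, Pernet and Sedoglavic [7, 8] lowered it to $12.066$, and then found a 24-addition program by heuristic rotations and subexpression elimination. Xie et al. [17] treated the unconstrained minimization by geodesic convexity.

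We compute the constrained minima (Theorems 5 and 7). Coefficients are real, the three linear maps are evaluated separately, and scalings are free.

| at most $N$ additions | 15 | 16, 17 | 18, 19, 20 | 21, 22, 23 | $\ge24$ |
|---|---|---|---|---|---|
| least $\gamma_2$ | 17.853 | 16.268 | 14.170 | 13.318 | 12.066 |
| least $\gamma_\infty$ | 18 | 13.458 | 11.657 | $\le11.657$ | $\le11.657$ |

*Table 1. Rounded values of the minima. The two entries marked $\le$ are only upper bounds.*

Thus Strassen's formula is optimal in neither norm at its own number of additions. The single formula of Table 2 improves on it in both.

These statements concern the growth factor of one formula, which governs an upper bound on the error of its uniform recursion. Recursions that change formula between subproblems can have smaller bounds [1] and are not considered here.

Our method describes an algorithm by three plane triangles. Up to rotations, its number of additions depends only on their right angles, while $\gamma_2$ favours equilateral triangles. The underlying parametrization by three lines in each of three planes is known [5], as is its equilateral case [11].

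We also sharpen the error analysis of alternative basis algorithms [14]. The bound of [8] multiplies the growth factor by the norms of the changes of basis. Its authors report that they could not reproduce the proof in [16] that the growth factor is unchanged. Theorem 9 proves this invariance for sufficiently well-conditioned square changes of basis, and we show that some hypothesis is needed.

**Paper organization.** Section 2 presents the triangles. Section 3 counts additions. Sections 4 and 5 minimize the two growth factors. Section 6 gives the new algorithm and treats alternative bases.

## 2 Matrix products represented by triangles

An algorithm $\mathcal H=[L;R;P]$ is an identity $AB=\sum_t L_t(A)R_t(B)P_t$ with nonzero linear forms $L_t,R_t$ and nonzero matrices $P_t$. We identify a form with its coefficient matrix. With entrywise norms, the growth factors are

$$\gamma_2=\sum_t\|L_t\|_2\|R_t\|_2\|P_t\|_2,\qquad \gamma_\infty=\max_{x,y}\sum_t\|L_t\|_1\|R_t\|_1\,|(P_t)_{xy}|.$$

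The second is written $\gamma_{\infty,\infty}$ in [8].

A *linear program* is a sequence of additions $x\leftarrow\lambda y+\mu z$ and scalings $x\leftarrow\lambda y$, with real constants. We write $\operatorname{Add}(\mathcal H)$ for the least total number of additions in three linear programs computing $L$, $R$ and $P$. Reordering the terms, or rescaling the factors within a term, changes none of these quantities.

### 2.1 Parametrization of the orbit

A *triangle* is a triple $u=(u_1,u_2,u_3)$ of vectors of $\mathbb R^2$, its sides, with sum zero and $\det(u_1,u_2)=\pm1$. Let $J$ be the rotation by $\pi/2$, and write $x^\perp=Jx$, so that $x^\perp\cdot y=\det(x,y)$. For triangles $u,v,w$ put

$$l_{ij}=u_i^TAv_j,\qquad r_{ij}=(v_i^\perp)^TBw_j,\qquad O_{ij}=u_i^\perp(w_j^\perp)^T .$$

Each of these 3×3 arrays has zero row and column sums. Hence

$$l_0:=l_{12}-l_{21}=l_{23}-l_{32}=l_{31}-l_{13},\tag{1}$$

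and we define $r_0$ and $O_0$ likewise. In Sections 2 to 5, a triple $(i,j,k)$ denotes a permutation of $(1,2,3)$.

**Lemma 1.** *With $\sigma=\det(u_1,u_2)\det(v_1,v_2)\det(w_1,w_2)$,*

$$\sigma AB=l_0r_0O_0+\sum_{(i,j,k)}\operatorname{sgn}(i,j,k)\,l_{ij}\,r_{ki}\,O_{kj}.\tag{2}$$

*Up to reordering and rescaling, every real seven-product algorithm is one of these algorithms $\mathcal H(u,v,w)$.*

*Proof.* Suppose first that the three determinants equal 1. Then $I=v_2(v_1^\perp)^T-v_1(v_2^\perp)^T$, so

$$u_x^TABw_y=l_{x2}r_{1y}-l_{x1}r_{2y}.$$

Applying $C\mapsto u_x^TCw_y$ to the right side of (2), for $(x,y)=(1,1)$ and $(1,2)$, gives respectively

$$l_{13}r_{21}-l_{12}r_{31}\quad\text{and}\quad l_0r_0-l_{31}r_{23}-l_{21}r_{32}-l_{13}r_{21}.$$

Eliminating the index 3 yields the required values. Cyclic relabelling handles $(2,2)$ and $(3,3)$, and these four functionals form a basis.

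Now apply the isotropy $A\mapsto UAV^{-1}$, $B\mapsto VBW^{-1}$, $C\mapsto U^{-1}CW$, with determinants $\pm1$. Since $(Xx)^\perp=\det(X)X^{-T}x^\perp$, it turns (2) into the same identity for the triangles $U^Tu$, $V^{-1}v$, $W^{-1}w$. This proves (2) in general. De Groote's theorem [12] states that these isotropies act transitively on seven-product algorithms, up to reordering and rescaling. This proves the last assertion. ∎

**Illustrating example.** Strassen's formula has $u=((1,0),(0,-1),(-1,1))$ and $v=w=((0,1),(1,0),(-1,-1))$. These are right isosceles triangles, each with side 3 as hypotenuse.

### 2.2 Growth factors

The coefficient matrix of $l_0$ is $K_{uv}=u_1v_2^T-u_2v_1^T$, which has determinant $\pm1$. Let $\theta^u_i$ be the angle of $u$ opposite side $i$, so that $\|u_j\|_2\|u_k\|_2=\csc\theta_i^u$.

From now on $|X|$ denotes the entrywise 1-norm of a vector or matrix, and $\operatorname{abs}X$ its entrywise absolute value. Since $J$ is a signed permutation matrix, reading the norms off (2) gives the following.

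**Lemma 2.** *For $\mathcal H(u,v,w)$,*

$$\gamma_2=\|K_{uv}\|_2\|K_{vw}\|_2\|K_{uw}\|_2+\sum_{(i,j,k)}\csc\theta^u_i\,\csc\theta^v_j\,\csc\theta^w_k,\tag{3}$$

*and $\gamma_\infty$ is the largest entry of*

$$\Gamma=|K_{uv}||K_{vw}|\operatorname{abs}K_{uw}+\sum_{(i,j,k)}|u_i||w_i||v_j||v_k|\operatorname{abs}(u_kw_j^T).\tag{4}$$

Both factors are unchanged if we relabel the sides of all three triangles simultaneously, apply a signed permutation to the coordinates of one triangle, or exchange $u$ and $w$. Moreover $\gamma_2$ is symmetric in $u,v,w$, and is invariant under rotating each triangle separately.

## 3 Number of additions along the orbit

Let $S_u$ be the set of indices $i$ for which $u_i$ is parallel to a coordinate axis. It has at most two elements. We call $u$ *upright* if it has two, that is, if $u$ is a right triangle with its legs along the axes.

Let $c(u,v)=c(v,u)$ be the least number of additions that compute the seven forms $l_0$ and $l_{ij}$, $i\ne j$. By the transposition principle [13], a 4×7 matrix without zero rows or columns needs exactly $7-4$ more additions than its transpose. Therefore

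$$\operatorname{Add}\mathcal H(u,v,w)=c(u,v)+c(v,w)+c(u,w)+3.\tag{5}$$

The next lemma starts from the usual count of outputs that are not inputs, see for instance [10, §2.2]. That count is not always sharp.

**Lemma 3.** *Let $f$ be the number of pairs $(i,j)\in S_u\times S_v$ with $i\ne j$.*

1. *If $u$ or $v$ is upright, then $c(u,v)=7-f$.*
2. *Otherwise $c(u,v)\ge7$. Equality holds if $S_u,S_v$ are distinct singletons, and $c(u,v)\ge8$ if they are equal singletons.*

*Proof.* The seven forms are pairwise non-proportional, and exactly $f$ of them are multiples of an entry of $A$. Hence $c(u,v)\ge7-f$.

Suppose $S_u=\{1,2\}$. Each of $l_{12},l_{13},l_{21},l_{23}$ involves one row of $A$, so together they cost $4-f$ additions. By (1), three more additions give $l_0,l_{31},l_{32}$. This proves the first assertion.

In the second assertion, an empty set gives $f=0$ and we are done. So let $S_u=\{x\}$ and $S_v=\{y\}$. After permuting coordinates, both $u_x$ and $v_y$ are parallel to $(1,0)$. We claim that $c(u,v)\ge8-f$.

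The forms that involve $a_{22}$ are:

- the $l_{ij}$ with $i\ne x$ and $j\ne y$, whose four coefficients are nonzero;
- the form $l_0$ when $x\ne y$, in which case $l_0=\pm(l_{xy}-l_{yx})$.

Each of them also involves both $a_{12}$ and $a_{21}$.

In a program with only $7-f$ additions, every addition produces a nonzero multiple of one of the seven forms. Consider the first addition whose result $z$ involves $a_{22}$. It reads $z=\lambda a_{22}+z'$, where $\lambda\ne0$ and $z'$ is a multiple of an earlier variable not involving $a_{22}$. As $z'$ involves $a_{12}$ and $a_{21}$, it has rank two. It is therefore a multiple of $l_0$, which forces $x=y$, say $x=y=3$.

Then $z$ is a multiple of $l_{12}$ or $l_{21}$, so $a_{22}$ lies in their span. The only forms of rank one in that span are the multiples of $l_{12}$ and of $l_{21}$, because $(u_1,u_2)$ and $(v_2,v_1)$ are bases. This contradiction proves the claim.

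Finally let $x=1$ and $y=2$. The form $l_{12}$ is free, and $l_{13},l_{32}$ cost one addition each. The first entry of $Av_3$ is a multiple of $l_{13}$. One addition gives its second entry, and another gives $l_{23}$. Three more give $l_0,l_{21},l_{31}$ by (1), for a total of seven. ∎

Rotations preserve $\gamma_2$, and they are searched heuristically in [8] to shorten programs. The next theorem determines the best that they can achieve.

**Theorem 4.** *Let $\mathcal H=\mathcal H(u,v,w)$.*

1. *If all three triangles are upright, $\operatorname{Add}\mathcal H$ is 15, 16 or 18 according as their hypotenuses carry three, two or one distinct labels.*
2. *If exactly $h\le2$ triangles are upright, then $\operatorname{Add}\mathcal H\ge24-3h$. If one of $S_u,S_v,S_w$ is empty, then $\operatorname{Add}\mathcal H\ge21$.*
3. *If exactly $\rho\le2$ triangles have a right angle, the minimum of $\operatorname{Add}$ over all rotations of the triangles is $24-3\rho$. If all three have one, it is the number in assertion 1.*

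*Proof.* For two upright triangles, Lemma 3 gives $c=5$ if their hypotenuses have the same label, and $c=4$ otherwise. With (5), this proves assertion 1.

Let $u$ be upright and $w$ not. Then $c(u,w)$ is 5 if $S_w$ is the complement of $S_u$, 6 if $S_w$ is another singleton, and 7 if $S_w$ is empty. We bound the sum of the three values of $c$.

- For $h=2$, it is at least $5+5+5$ if the two hypotenuse labels agree, and at least $4+5+6$ otherwise.
- For $h=1$, with $u$ upright, it is at least $5+6+7$ unless $c(u,v)=c(u,w)=5$. In that case $S_v$ and $S_w$ are equal singletons, and the sum is at least $5+5+8$.
- For $h=0$, it is at least $7+7+7$.
- If a set is empty, it is at least $4+7+7$.

This proves assertion 2, and also the lower bounds in assertion 3, since $h\le\rho$.

For the upper bounds, rotate every right triangle into upright position. Any other triangle can be rotated to have any prescribed singleton as its set. For $\rho=2$, choose the hypotenuse label of one upright triangle. For $\rho=1$, choose the sets $\{1,2\},\{3\},\{1\}$, up to relabelling. For $\rho=0$, choose $\{1\},\{2\},\{3\}$. ∎

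## 4 Frobenius growth factor for a given number of additions

For positive arguments define

$$\begin{aligned}
F_{16}(x,y)&=\sqrt2\Big(\frac xy+\frac yx+\frac1{xy}\Big)+2\sqrt{(1+x^{-2})(1+y^2)}\\
&\quad+2\sqrt{1+x^2}+2\Big(x+\frac1x\Big)\sqrt{1+y^{-2}},\\
F_{18}(s)&=(2+\sqrt2)\Big(s+\frac1s\Big)+4\sqrt{2(1+s^2)},\\
F_{21}(s)&=\sqrt2\Big(s+\frac1s\Big)\Big(1+2\sqrt{1+s^2}\Big)+2(1+s^2).
\end{aligned}$$

**Theorem 5.** *The least $\gamma_2$ of a real seven-product algorithm with $\operatorname{Add}\le N$ is*

$$\begin{cases}
7+4\sqrt2+3\sqrt3&\text{for }N=15,\\
\min F_{16}&\text{for }N=16,17,\\
\min F_{18}&\text{for }N=18,19,20,\\
\min F_{21}&\text{for }N=21,22,23,\\
2\sqrt2+16/\sqrt3&\text{for }N\ge24.
\end{cases}$$

*These five values are strictly decreasing.*

Numerically, the three minima lie near $(x,y)=(1.21,1.29)$, $s=0.714$ and $s=0.665$. The proof does not use these approximations.

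*Proof.* **A general bound.** Let $\Pi_u=\prod_i\csc\theta_i^u$. By strict concavity of $\log\sin$, we have $\Pi_u\ge(2/\sqrt3)^3$, with equality only if $u$ is equilateral. Every matrix of determinant $\pm1$ has Frobenius norm at least $\sqrt2$. The inequality of arithmetic and geometric means, applied to (3), gives

$$\gamma_2\ge2\|K_{uv}\|_2+6(\Pi_u\Pi_v\Pi_w)^{1/3}\ge2\sqrt2+16/\sqrt3.\tag{6}$$

Equality holds throughout exactly when all three triangles are equilateral. This recovers the unconstrained optimum of [7, 17]. By Theorem 4, it is reached with 24 additions and no fewer.

**Symmetrization.** We use geodesic convexity, as in [17]. The Gram matrix $G_u$ of $(u_1,u_2)$ is positive definite with determinant 1. Such matrices form the hyperbolic plane. Any two are joined by a unique geodesic

$$t\mapsto X\operatorname{diag}(e^{\lambda t},e^{-\lambda t})X^T,$$

and relabelling the sides acts by congruence, hence by an isometry.

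Each $\|u_i\|_2^2$ has the form $d^TG_ud$, and $\|K_{uv}\|_2^2=\operatorname{tr}(G_uG_v^{-1})$. Along a triple of geodesics, these are nonnegative combinations of exponentials of $t$, hence log-convex. So $\gamma_2$ is convex in $t$.

The right triangles with a given hypotenuse label form a geodesic; for label 3 these are the diagonal Gram matrices. Prescribing right angles thus defines a convex set of triples. If a symmetry of order two preserves this set, replacing a triple by its midpoint with its image does not increase $\gamma_2$. We may therefore minimize over the fixed points.

An isosceles triangle with base 3 and base angles of cotangent $s$ has cosecants

$$\sqrt{1+s^2},\qquad\sqrt{1+s^2},\qquad(s+1/s)/2,$$

and its Gram matrix has trace $s+1/s$. The right isosceles triangle has $s=1$ and $G=I$.

**The case $21\le N\le23$.** By Theorem 4, the constraint is that some triangle has a right angle, say $u$ with hypotenuse 3. Symmetrize under the exchange of labels 1 and 2, and then under the exchange of $v$ and $w$. Now $G_u=I$, and $G_v=G_w$ is isosceles. Formula (3) becomes $F_{21}(s)$.

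**The case $18\le N\le20$.** The constraint is that two triangles, say $u$ and $v$, have a right angle. If both have hypotenuse 3, symmetrizing under the exchange of labels 1 and 2 gives $G_u=G_v=I$ with $w$ isosceles. Formula (3) becomes $F_{18}(s)$. Note that

$$F_{18}(1/\sqrt2)=3+3\sqrt2+4\sqrt3<14.18.$$

Otherwise, say $u$ has hypotenuse 3 and $v$ has hypotenuse 2. Put $x=\|u_2\|_2^2$, $y=\|v_3\|_2^2$ and $\kappa=1/(xy)$. Then

$$\|K_{uv}\|_2^2=\frac xy+\frac yx+\kappa,\qquad\Pi_u\Pi_v=\Big(x+\frac1x\Big)\Big(y+\frac1y\Big).\tag{7}$$

So (6) gives

$$\gamma_2\ge2\sqrt{2+\kappa}+4\sqrt3\,(2+\kappa+1/\kappa)^{1/3}.$$

Minimizing the two summands separately on each of $(0,\frac12]$, $[\frac12,\frac23]$ and $[\frac23,\infty)$ shows that $\gamma_2>14.25$. This position is therefore not optimal.

**The case $N=15$.** The three triangles are right, with distinct hypotenuse labels. Let $x_i$ be the logarithm of the ratio of the lengths of sides $i+1$ and $i+2$ (mod 3) in the triangle with hypotenuse $i$. Then $\gamma_2$ is convex in $(x_1,x_2,x_3)$. It is invariant under cyclic shifts and under $(x_1,x_2,x_3)\mapsto(-x_1,-x_3,-x_2)$. Every orbit of the resulting group has average 0, where (3) equals $7+4\sqrt2+3\sqrt3$.

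**The case $N=16,17$.** The additional candidates have, say, $u,v$ with hypotenuse 3 and $w$ with hypotenuse 2. Symmetrizing gives $G_u=G_v$. With $x=\|u_2\|_2^2$ and $y=\|w_3\|_2^2$, formulas (3) and (7) give $F_{16}(x,y)$. These candidates win, since $F_{16}(1,1)=4+9\sqrt2<17$.

**Strictness.** The bound for two different hypotenuse labels gives $\min F_{16}>14.25>\min F_{18}$. A right triangle has $\Pi\ge2$, so (6) gives $\min F_{18}>13.8>F_{21}(2/3)$. The last step follows from the equality case of (6). ∎

## 5 Max-norm growth factor for at most twenty additions

The factor $\gamma_\infty$ is not invariant under rotations, so we estimate (4) directly. Let $\zeta$ be the largest entry of $\operatorname{abs}K_{uw}$, and put

$$\omega_i=|u_i||w_i|,\qquad\Omega=\sum_i\omega_i,\qquad\mu_i=\omega_i|v_j||v_k|,\qquad\Lambda=|K_{uv}||K_{vw}|+\sum_i\mu_i .$$

**Lemma 6.** *Suppose that none of $S_u,S_v,S_w$ is empty.*

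1. *We have $\gamma_\infty\ge\zeta\Lambda$ and $\zeta\ge1/\sqrt2$. If $S_u$ meets $S_w$, then $\zeta\ge1$.*
2. *We have $|u_i||u_j|\ge1$ for $i\neq j$ and $|u_1||u_2||u_3|\ge2$, and likewise for $v,w$.*
3. *We have $|K_{uv}||K_{vw}|\ge|K_{uw}|+2\ge4$.*
4. *If $S_v=\{i,j\}$ and $m=|v_j|^2$, then*

$$\Lambda=\Omega+2\Big(m\omega_i+\frac{\omega_j}m\Big)+|u_i||w_j|+|u_j||w_i|\ \ge\ \Omega+6\sqrt{\omega_i\omega_j}\ \ge\ 12.\tag{8}$$

*Proof.* (1) For each $i$ we have $K_{uw}=\pm(u_jw_k^T-u_kw_j^T)$. Hence $\Gamma\ge\Lambda\operatorname{abs}K_{uw}$ entrywise. The determinant gives $2\zeta^2\ge1$, and $\zeta^2\ge1$ if an entry of $K_{uw}$ vanishes. If $j\in S_u\cap S_w$, the entry indexed by the zero coordinates of $u_j$ and $w_j$ vanishes.

(2) The first inequality follows from $|\det(u_i,u_j)|=1$. For the second, say $u_3=(1/r,0)$ with $r>0$. Then $u_1,u_2$ have second coordinates $\pm r$, and their first coordinates sum to $-1/r$. So $|u_1||u_2|\ge r^2+1$, and the triple product is at least $r+1/r$.

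(3) Let $x_1,x_2$ be the columns of $K_{uv}J$, and $y_1,y_2$ the rows of $K_{vw}$. Then $K_{uw}=\pm K_{uv}JK_{vw}=\pm(x_1y_1+x_2y_2)$. Consequently

$$|K_{uv}||K_{vw}|\ge|K_{uw}|+|x_1||y_2|+|x_2||y_1|.$$

The determinants give $|x_1||x_2|\ge1$, $|y_1||y_2|\ge1$ and $|K_{uw}|\ge2$, which proves the assertion.

(4) Here $|v_i||v_j|=1$ and $|v_k|=|v_i|+|v_j|$. Also $|K_{uv}|=|u_i||v_j|+|u_j||v_i|$, and similarly for $K_{vw}$. Expanding gives the equality, and the inequality of the means gives the first bound. With $t=\sqrt{\omega_i\omega_j}$, assertion 2 gives $\omega_k\ge4/t^2$. Hence $\Omega+6t\ge8t+4/t^2\ge12$. ∎

When $u$ and $w$ are both upright, there are two positions up to symmetry. In both, $\zeta\ge1$.

**(A)** $S_u=S_w=\{1,2\}$. For some $x>0$ we have $\omega_1=1/x$, $\omega_2=x$ and $\omega_3\ge x+1/x+2$.

**(B)** $S_u=\{1,2\}$ and $S_w=\{1,3\}$. With $\kappa=|u_1||w_1|$ and $\tau=|u_2||w_1|$,

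$$\omega_1=\kappa,\qquad\omega_2=1/\kappa+\tau,\qquad\omega_3=1/\kappa+1/\tau.$$

The entries of $\operatorname{abs}K_{uw}$ are $\kappa,\tau,1/\tau,0$. The corresponding entries of $\Gamma$ are $\Lambda\kappa,\Lambda\tau,\Lambda/\tau,2|v_2||v_3|$.

**Theorem 7.** *Let $\xi\approx1.3247$ be the real root of $\xi^3=\xi+1$. The least $\gamma_\infty$ of a real seven-product algorithm with $\operatorname{Add}\le N$ is*

$$\begin{cases}18&\text{for }N=15,\\4+6\xi+2/\xi&\text{for }N=16,17,\\6+4\sqrt2&\text{for }N=18,19,20.\end{cases}$$

*Proof for $N\le17$.* By Theorem 4, all three triangles are upright and their sets are not all equal.

In position (A) we may take $S_v=\{1,3\}$, and $\operatorname{Add}=16$. Then (8) gives $\gamma_\infty\ge8+2x+8/x\ge16$.

In position (B) with $S_v=\{2,3\}$, we have $\operatorname{Add}=15$. Here $|u_2||w_3|+|u_3||w_2|=\Omega$, so $\Lambda\ge2\Omega+4\sqrt{\omega_2\omega_3}$. Since $\zeta=\max(\kappa,\tau,1/\tau)$, we have $\zeta\omega_2\ge2$ and $\zeta\omega_3\ge2$, as well as

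$$\zeta\Omega=\zeta(\kappa+1/\kappa)+\zeta(\tau+1/\tau)+\zeta/\kappa\ge5.$$

Thus $\gamma_\infty\ge18$, with equality at $\kappa=\tau=m=1$.

Up to symmetry there remains position (B) with $S_v=\{1,2\}$, where $\operatorname{Add}=16$. Now $|u_1||w_2|+|u_2||w_1|=\kappa+\tau+1/\tau$, and (8) gives

$$\gamma_\infty\ge\zeta\Big(2\kappa+\frac2\kappa+2\tau+\frac2\tau+4\sqrt{1+\kappa\tau}\Big)\ge4+2\kappa+\frac2\kappa+4\sqrt{1+\kappa}.$$

The derivative of the right side has the sign of the increasing function $\kappa^2(1+(1+\kappa)^{-1/2})-1$. It vanishes at $\kappa=1/\xi$, where $\sqrt{1+\kappa}=\xi$. The minimum is therefore $4+6\xi+2/\xi<16$. By the list of entries in (B), it is attained at $\kappa=1/\xi$, $\tau=1$, $m=\xi^2$.

*Proof for $18\le N\le20$.* Proposition 8 below attains $6+4\sqrt2<11.66$, so only the lower bound is needed. By Theorem 4, at least two triangles are upright and no set is empty.

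**Step 1: $v$ is not upright.** Then we are in position (A) or (B), and $\gamma_\infty\ge\Lambda$. In (A), put $z=|v_1||v_2|\ge1$. Lemma 6 gives

$$\Lambda\ge4+2\sqrt{\mu_1\mu_2}+\mu_3\ge4+4/\sqrt z+4z\ge12.$$

In (B), it gives $\mu_1\mu_2\mu_3\ge4\omega_1\omega_2\omega_3\ge4(2+\kappa+1/\kappa)$, and hence

$$\Lambda\ge4+\kappa+3\big(4(2+\kappa+1/\kappa)\big)^{1/3}.$$

Treating $\kappa\le\frac12$ and $\kappa\ge\frac12$ separately shows that this exceeds $11.8$.

**Step 2: a normal form when $v$ is upright.** Now $\gamma_\infty\ge12\zeta$, so we may assume $\zeta\le0.98$. Then $S_u$ and $S_w$ are disjoint. By symmetry take $S_w=\{1,2\}$ and $S_u=\{3\}$, with

$$w_1=(0,1/\lambda),\quad w_2=(\lambda,0),\quad u_1=(p,r),\quad u_2=(q,-r),$$

where $\lambda,r>0$ and $p+q=1/r$. Then

$$K_{uw}=\begin{pmatrix}p\lambda&-q/\lambda\\r\lambda&r/\lambda\end{pmatrix}.$$

The numbers $\alpha=pr$ and $\beta=qr$ have sum 1 and are at most $\zeta^2$. So both are at least $1-\zeta^2>0$.

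**Step 3: $S_v=\{1,3\}$.** The case $\{2,3\}$ is symmetric. Since $r\lambda$ and $r/\lambda$ are at most $\zeta$,

$$\Omega=\Big(r\lambda+\frac1{r\lambda}\Big)+\Big(\frac r\lambda+\frac\lambda r\Big)+\frac\alpha{r\lambda}+\frac{\beta\lambda}r\ge4+\frac1\zeta .$$

By the Cauchy–Schwarz inequality,

$$\sqrt{\omega_1\omega_3}=\sqrt{(1+p/r)(1+\lambda^{-2})}\ge1+\frac{\sqrt\alpha}{r\lambda}\ge1+\frac{\sqrt{1-\zeta^2}}\zeta .$$

Thus (8) gives $\gamma_\infty\ge1+10\zeta+6\sqrt{1-\zeta^2}$. This concave function exceeds $11.9$ at both ends of $[1/\sqrt2,\,0.98]$, hence on the whole interval.

**Step 4: $S_v=\{1,2\}$.** Here we use all four entries of (4):

$$\Gamma=\begin{pmatrix}\lambda(\Lambda p+2\mu_1q)&(\Lambda q+2\mu_2p)/\lambda\\ \lambda\Lambda r&\Lambda r/\lambda\end{pmatrix}.$$

With $y=\alpha\beta\in[0,\frac14]$,

$$\gamma_\infty^2\ge\alpha\,\Gamma_{11}\Gamma_{22}+\beta\,\Gamma_{12}\Gamma_{21}=\Lambda\big((1-2y)\Lambda+2y(\mu_1+\mu_2)\big).$$

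Let $t=\sqrt{\omega_1\omega_2}$, so that $t^2=(p+r)(q+r)=r^2+1+y/r^2$. We have $\omega_3\ge2/r$, so $\Lambda\ge8t+2/r$ by (8). Also

$$\mu_1+\mu_2=(1+m)\omega_1+(1+1/m)\omega_2\ge4t.$$

Therefore

$$\gamma_\infty^2\ge\Big(8t+\frac2r\Big)\Big(8t+\frac2r-2y\Big(4t+\frac2r\Big)\Big).$$

Fix $r$ and substitute $y=r^2(t^2-r^2-1)$. On the interval where $0\le y\le\frac14$, both factors are positive and concave in $t$. Their product is log-concave, so it is smallest at an endpoint.

At $y=0$, using $\sqrt{1+r^2}\ge(4+3r)/5$, its square root is

$$8\sqrt{1+r^2}+2/r\ge6.4+4.8r+2/r>12.$$

At $y=\frac14$ we have $t=r+1/(2r)$, and the product is

$$(8r+6/r)(6r+4/r)=68+48r^2+24/r^2\ge68+48\sqrt2=(6+4\sqrt2)^2.\qquad∎$$

## 6 Algorithms into practice

### 6.1 An algorithm with eighteen additions

Table 2 keeps two of Strassen's triangles and replaces the third by an isosceles one.

| Stage | Instructions |
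|---|---|
| Left forms | $l_3=a_{11}+sa_{21}$, $\ l_4=a_{12}-sa_{22}$, $\ l_6=-2sa_{21}$, $\ l_7=2sa_{22}$ |
| | $l_1=l_3+l_4$, $\ l_2=l_1+l_6$, $\ l_5=l_1+l_7$ |
| Products | $p_1=l_1(b_{11}+b_{22})$, $\ p_2=l_2b_{11}$, $\ p_3=l_3(b_{12}-b_{22})$, $\ p_4=l_4(b_{21}-b_{11})$ |
| | $p_5=l_5b_{22}$, $\ p_6=l_6(b_{11}+b_{12})$, $\ p_7=l_7(b_{21}+b_{22})$ |
| Output | $z=p_1-p_2-p_5$, $\ c_{21}=(z+p_7)/(2s)$, $\ c_{22}=-(z+p_6)/(2s)$ |
| | $c_{11}=p_2+p_4+sc_{21}$, $\ c_{12}=p_3+p_5-sc_{22}$ |

*Table 2. A straight-line program with 18 additions, for any $s>0$.*

**Proposition 8.** *Table 2 computes $AB$, with $\gamma_\infty=\max(6+8s,\,6+4/s)$. For $s=1/\sqrt2$,*

$$\gamma_\infty=6+4\sqrt2,\qquad\gamma_2=3+3\sqrt2+4\sqrt3\approx14.171.$$

*Proof.* We have $z=2s(a_{21}b_{11}-a_{22}b_{22})$, which gives the second row of $AB$. The first row follows from

$$p_2+p_4=(AB)_{11}-s(AB)_{21},\qquad p_3+p_5=(AB)_{12}+s(AB)_{22}.$$

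The weights $\|L_t\|_1\|R_t\|_1$ are $4(1+s)$ for $t=1$, then $2(1+s)$ for $t=2,\dots,5$, and $4s$ for $t=6,7$. The first row is

$$2c_{11}=p_1+p_2+2p_4-p_5+p_7,\qquad2c_{12}=p_1-p_2+2p_3+p_5+p_6,$$

so each of its entries has weight $6+8s$. Each entry of the second row has weight $6+4/s$.

For $s=1/\sqrt2$, the terms of $\gamma_2$ are $3$ for $t=1$, $3/\sqrt2$ for $t=2,5$, and $\sqrt3$ for the other four. ∎

Every $s$ with $2/3<s<3/4$ gives $\gamma_\infty<12$, so rational coefficients suffice to pass below 12. This interval contains no power of two, in agreement with [2]. Unlike Strassen's program, Table 2 uses scalings. The next subsection moves them out of the leading term of the cost.

### 6.2 Alternative bases

An alternative basis algorithm [14] factors $L=L'\phi$, $R=R'\psi$ and $P=\nu P'$ with square invertible $\phi,\psi,\nu$. It applies $\phi^{\otimes\ell}$ and $\psi^{\otimes\ell}$ to the inputs, one tensor factor at a time. It then runs $\ell$ levels of the core $[L';R';P']$, down to scalars, and applies $\nu^{\otimes\ell}$ to the result.

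Table 1 also governs these algorithms. If the core uses 12 additions, the changes of basis need at least $\operatorname{Add}\mathcal H-12$, since composing them with the core gives a program for $\mathcal H$. Conversely, each program in Lemma 3 computes a basis of four forms and then ends with three additions with coefficients $\pm1$.

So each of our optimal formulas with $N$ additions has a 12-addition core, and changes of basis using $N-12$ additions. For $n=2^\ell$, the core costs $5n^{\log_27}-4n^2$ operations. The changes of basis cost $\frac{N-12}4n^2\log_2n$ additions and $O(n^2\log n)$ scalings.

We now bound the error for an arbitrary base format. We use the standard model, in which each operation and each constant has relative error at most $\varepsilon$.

**Theorem 9.** *Let $[L;R;P]$ multiply $m\times k$ by $k\times n$ matrices. Fix a factorization as above, and linear programs for its six matrices. Then the computed product satisfies*

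$$\|\widehat C-AB\|\le c\,\Big(\ell\eta^\ell+\sum_{j=0}^\ell\gamma^j\eta^{\ell-j}\Big)\|A\|\|B\|\,\varepsilon+O(\varepsilon^2),$$

*with $c$ independent of $\ell$, in each of two settings:*

- *the max-norm, with $\gamma=\gamma_\infty$ and $\eta$ equal to $k$ times the largest $\infty$-norm condition number of $\phi,\psi,\nu$;*
- *the Frobenius norm, with $\gamma=\gamma_2$ and $\eta$ their largest spectral condition number.*

*In particular, the first-order error factor is $O(\gamma^\ell)$ whenever $\eta<\gamma$.*

*Proof.* Take $\|A\|=\|B\|=1$. Let $\chi\ge1$ be the largest condition number. Let $g=k$ in the max-norm and $g=1$ in the Frobenius norm. Then $\eta=g\chi$, and $\|XY\|\le g^d\|X\|\|Y\|$ when the inner dimension is $k^d$. Below, $\phi,\psi,\nu$ carry the induced operator norm, and implied constants do not depend on $\ell$ or $j$.

A fixed linear program applied to a vector $y$ makes an error $O(\varepsilon\|y\|)$. To first order, we may bound the effect of each stage with all other stages exact, and then add.

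For a node $\mathbf t=(t_1,\dots,t_j)$ of the recursion, let $A_{\mathbf t},B_{\mathbf t}$ be its operands in the ordinary algorithm. Let $a_{\mathbf t}$ and $b_{\mathbf t}$ be the products of the dual norms of the $L_{t_i}$ and of the $R_{t_i}$. Then $\|A_{\mathbf t}\|\le a_{\mathbf t}$ and $\|B_{\mathbf t}\|\le b_{\mathbf t}$, and these weights change by a bounded factor between a node and its parent. The output is

$$\sum_{\mathbf t}P_{t_1}\otimes\dots\otimes P_{t_j}\otimes A_{\mathbf t}B_{\mathbf t}.$$

Hence, if each product at depth $j$ changes by at most $\delta a_{\mathbf t}b_{\mathbf t}$, the output changes by at most $\delta\gamma^j$.

In the core, node $\mathbf t$ receives $\phi^{\otimes(\ell-j)}A_{\mathbf t}$. The stage that produces it makes an error $O(\varepsilon\|\phi\|^{\ell-j}a_{\mathbf t})$. Since $\phi$ is invertible, this is exactly a perturbation of $A_{\mathbf t}$, of size $O(\varepsilon\chi^{\ell-j}a_{\mathbf t})$. Its effect on the output is $O(\varepsilon\eta^{\ell-j}\gamma^j)$. The same holds for $B$.

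Node $\mathbf t$ returns $(\nu^{-1})^{\otimes(\ell-j)}(A_{\mathbf t}B_{\mathbf t})$. This value is formed from those of its children, or by one multiplication if $j=\ell$. The error made is

$$O\big(\varepsilon\,(g\|\nu^{-1}\|)^{\ell-j}a_{\mathbf t}b_{\mathbf t}\big).$$

Applying $\nu^{\otimes(\ell-j)}$ turns it into a perturbation of $A_{\mathbf t}B_{\mathbf t}$. Its effect is again $O(\varepsilon\eta^{\ell-j}\gamma^j)$.

Finally, each of the $2\ell$ input conversion stages amounts to a perturbation of $A$ or $B$ of size $O(\varepsilon\chi^\ell)$. Each of the $\ell$ output conversion stages perturbs $AB$ by $O(\varepsilon\chi^\ell\|AB\|)$. So each conversion stage contributes $O(\varepsilon\eta^\ell)$. ∎

With identity changes of basis and $\eta<\gamma$, the theorem also shows that the shared subexpressions in our programs affect only the constant of the bound.

**Remark 10.** Some hypothesis on the basis is necessary in this model. Let $\phi$ replace $a_{11}$ by $a_{11}+Ma_{22}$, let $B=I$, and let $A$ have a single nonzero entry, equal to 1, in its last position. The first transformed entry is $M^\ell$. A single relative error $\varepsilon$ there changes $AB$ by $M^\ell\varepsilon$, and $M$ is arbitrary.

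**Corollary 11.** *For $n=2^\ell$, the uniform recursion of Table 2 with $s=1/\sqrt2$ has an alternative basis version with $5n^{\log_27}+O(n^2\log n)$ operations, scalings included. Its first-order max-norm error factor is $O(n^{\log_2(6+4\sqrt2)})=O(n^{3.544})$.*

*Proof.* Take $\phi(A)=(l_3,l_4,l_6,l_7)$ and $\psi(B)=(b_{11},b_{22},b_{12}-b_{22},b_{21}-b_{11})$. Let the core return

$$(p_2+p_4,\ p_3+p_5,\ z+p_7,\ z+p_6).$$

It uses $3+3+6$ additions and no scaling. The $\infty$-norm condition numbers are $\frac32(1+s)$ for $\phi$ and $\nu$, and 4 for $\psi$. Thus $\eta=8<\gamma_\infty$, and Theorem 9 applies. ∎

For comparison, the growth factor 12 gives the exponent $\log_212\approx3.585$.

## 7 Conclusion and future work

For real 2×2 algorithms with seven products, additions can be saved only through right angles in the three triangles. This determines the least Frobenius growth factor for every number of additions, and the least max-norm growth factor up to twenty additions.

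We have not proved that $6+4\sqrt2$ is the minimum of $\gamma_\infty$ over the whole orbit. By Theorem 7, any better formula needs at least 21 additions. It also remains to determine the trade-off when scalings are counted, and to find an analogue of Theorem 4 for larger formulas such as Smirnov's $\langle3\times3\times6:40\rangle$.
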